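\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=30mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dx}{\,\mathrm{d}x}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\vol}{vol}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\begin{document}
\title{A short proof that sparse super resolution is well-conditioned
above the Rayleigh limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How accurately point sources can be located from low frequency data depends on
their distance relative to the \textit{Rayleigh limit}. Hockmann proved that
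above this limit the Fisher information matrix of the problem obeys a uniform
lower bound in every dimension, which settled a conjecture of Ferreira Da Costa
and Mitra. His proof applies Poisson summation to the derivatives of a minorant
function and imports the key estimate for this function from earlier work. In
this paper, we give a self-contained proof which needs neither the minorant nor
Poisson summation. We place a small window at every source, bound the gradient
of the resulting function by one integration by parts, and apply Parseval's
identity. The threshold is unchanged and the constant becomes explicit.
\end{abstract}

\section{Introduction}

In sparse super resolution (SR), one observes noisy Fourier coefficients up to
order $n$ of a measure
\begin{align*}
  \mu=\sum_{t\in Y}\alpha_t\delta_t
\end{align*}
on the $d$-dimensional torus and asks for its nodes $t$ and weights $\alpha_t$.
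The difficulty of this task is governed by the product of the bandlimit $n$ and
the separation $q$ of the nodes, e.g.\,see \cite{Moitra,ChenMoitra}.

Ferreira Da Costa and Mitra \cite{DaCosta} proposed to measure this difficulty
independently of any algorithm by the \textit{Cram\'er-Rao} (CR) lower bound.
For $d=1$, they showed that SR is well-conditioned if $(2n+1)q\geq 3.54$ and
conjectured that any constant larger than $2$ suffices. Hockmann
\cite{Hockmann} proved this in the asymptotically equivalent form $nq>1$ and
obtained the sufficient condition $nq>j_{d/2,1}/\pi$ for all $d$. For $d=2$,
this is Rayleigh's constant $1.2196\ldots$ Both works combine a
Beurling-Selberg type minorant with Poisson summation, as does the recent
analysis of weighted Vandermonde matrices in \cite{Gabet}.

We know of no proof of the multivariate result other than that in
\cite{Hockmann}. It uses a minorant $\psi$ of Hockmann and Kunis together with
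their estimate $\psi(0)-\psi(x)\geq c\|x\|_2^2$ on the support of $\psi$,
see \cite[Lem.\,3.1]{HockmannKunis}. Furthermore, it needs a decay rate of
$\hat\psi$ to justify Poisson summation for second derivatives, a lemma on the
Hessian of radial functions, and the evaluation of four types of sums.

\subsection{Contributions and outline of the paper}

We prove the main results \cite[Prop.\,2.4 and Cor.\,2.5]{Hockmann} without
these ingredients. They are replaced by the following observation. On a ball
of diameter $q$, there is a window $\varphi$ which vanishes at the boundary
together with its gradient and for which $\Delta\varphi+\kappa^2\varphi$ is
constant, where $\kappa=2j_{d/2,1}/q$. Since differentiation removes the
constant, Green's formula gives $\|\nabla g\|_{L^2}\leq\kappa\|g\|_{L^2}$ for
\emph{every} linear combination $g$ of $\varphi$ and its first derivatives.
This inequality passes to sums of disjoint translates, and it forces a fixed
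share of their energy into the observed frequencies as soon as $2\pi n>\kappa$.
The last condition is exactly the Rayleigh limit.

The window is not new. Up to scaling, it is the function from which
$\psi=(4\pi^2n^2+\Delta)(\varphi*\varphi)$ is built in \cite{HockmannKunis},
and it appears with its differential equation in the work of Cohn and Elkies
\cite{CohnElkies}. Thus, the quadratic form behind our argument is that of
\cite{Hockmann}. Our contribution is to read off its positivity on a single
ball, for weights and positions at once, so that $\varphi*\varphi$ never has to
be analysed. The use of Laplace eigenfunctions for such inequalities goes back
to Baiocchi, Komornik and Loreti \cite{BKL}. Smoothing a separated set and
then estimating a Rayleigh quotient is an idea from coding theory, see Navon
and Samorodnitsky \cite{Navon}, who build on Friedman and Tillich
\cite{Friedman}.

Subsection~\ref{sub:CR} recalls the statistical model and states the results.
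The window is constructed in Subsection~\ref{sub:window}, and
Subsection~\ref{sub:proof} contains the proof of the main estimate.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm and $x\cdot y=\sum_s x_sy_s$,
without conjugation. For a matrix $A$, let $A^*$ be its adjoint,
$\sigma_{\min}(A)=\min_{\|u\|_2=1}\|Au\|_2$ and, if $A$ is Hermitian,
$\lambda_{\min}(A)$ its least eigenvalue. On $\R^d$ and on $\T^d=\R^d/\Z^d$, we
set $\hat f(k)=\int f(x)\e^{-2\pi\ii k\cdot x}\dx$. The unit ball of $\R^d$ has
volume $\omega_d$, and $j_{\nu,1}$ is the first positive zero of the Bessel
function $J_\nu$. The separation of a finite set $Y\subset\T^d$ is the smallest
distance between distinct points of $Y+\Z^d$, so that
$\sep Y\leq1$.\footnote{The formula for $\sep Y$ in \cite{Hockmann} minimises
$\|t-t'+\ell\|_2$ over $t,t'\in Y$ and $\ell\in\Z^d$ without saying which terms
are omitted. We omit only the zero vector, in agreement with
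\cite[Eq.\,(7)]{Gabet}. The proof in \cite{Hockmann} needs this reading too, as
it discards the terms with $t=t'$, $\ell\neq0$ in Poisson's formula. For
$|Y|\geq2$, omitting all terms with $t=t'$ would change
Definition~\ref{def:condition} only in the case $d\geq5$, $n<\tilde q$, which
neither proof addresses.}

\section{Main results}

\subsection{Cram\'er-Rao lower bound}\label{sub:CR}

For $n>0$, let $\mathcal I=\{k\in\Z^d:\|k\|_2\leq n\}$. The data are the
moments $\hat\mu(k)=\sum_{t\in Y}\alpha_t\e^{-2\pi\ii k\cdot t}$,
$k\in\mathcal I$, perturbed by noise with distribution
$\mathcal{CN}(0,\delta^2I)$. Let
$V=(\mathscr A,\tilde{\mathscr A}_1,\dots,\tilde{\mathscr A}_d)$ be the
\textit{partially confluent block Vandermonde matrix} which maps
$u=(a_t,b_t)_{t\in Y}$, with $a_t\in\C$ and $b_t\in\C^d$, to
\begin{align*}
  (Vu)_k=\sum_{t\in Y}\left(a_t-2\pi\ii\,k\cdot b_t\right)
  \e^{-2\pi\ii k\cdot t},\qquad k\in\mathcal I.
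\end{align*}
The Jacobian of the moments with respect to weights and nodes is $VD_\alpha$,
where the diagonal matrix $D_\alpha$ sends $(a_t,b_t)$ to $(a_t,\alpha_tb_t)$.
In the normalisation of \cite{Hockmann}, the \textit{Fisher information matrix}
is
\begin{align}\label{eq:FIM}
  J(\alpha,Y)=\delta^{-2}(VD_\alpha)^*(VD_\alpha).
\end{align}
Its inverse is the CR lower bound for the covariance of unbiased estimators,
which motivates the next definition.

\begin{definition}[Condition via CR, cf.\,{\cite[Def.\,2.3]{Hockmann}}]
\label{def:condition}
We call SR \textit{well-conditioned} for $\tilde q>0$ if for every
$\alpha_{\min}>0$ there is $c>0$ such that
\begin{align*}
  \lambda_{\min}(J(\alpha,Y))\geq c\,\delta^{-2}n^d
\end{align*}
for all $n$, $Y$ and $\alpha$ with $n\cdot\sep Y\geq\tilde q$ and
$\min_t|\alpha_t|\geq\alpha_{\min}$.
\end{definition}

By \eqref{eq:FIM}, it suffices to bound $V$ from below.

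\begin{proposition}[Explicit form of {\cite[Prop.\,2.4]{Hockmann}}]
\label{prop:main}
Let $0<q\leq\sep Y$ and $nq=\sqrt{1+\tau}\,j_{d/2,1}/\pi$ with $\tau>0$. Then,
every $u=(a_t,b_t)_{t\in Y}$ satisfies
\begin{align}\label{eq:main}
  \|Vu\|_2^2\geq\frac{\tau}{1+\tau}\cdot\frac{1}{\omega_d(q/2)^d}
  \sum_{t\in Y}\left(|a_t|^2+\frac{4(d+2)}{q^2}\|b_t\|_2^2\right).
\end{align}
In particular, since $q\leq1$,
\begin{align*}
  \sigma_{\min}^2(V)\geq c_{d,\tau}n^d\qquad\text{with}\qquad
  c_{d,\tau}=\frac{\tau}{\omega_d(1+\tau)^{d/2+1}}
  \left(\frac{2\pi}{j_{d/2,1}}\right)^d.
\end{align*}
\end{proposition}

We postpone the proof to Subsection~\ref{sub:proof} and first deduce the
statement about the Rayleigh limit.

\begin{corollary}[{\cite[Cor.\,2.5]{Hockmann}}]\label{cor:main}
In every dimension $d\geq1$, SR is well-conditioned for each
$\tilde q>j_{d/2,1}/\pi$.
\end{corollary}

\begin{proof}
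Define $\tau>0$ by $\tilde q=\sqrt{1+\tau}\,j_{d/2,1}/\pi$. If
$n\cdot\sep Y\geq\tilde q$, then Proposition~\ref{prop:main} applies with
$q=\tilde q/n$, and \eqref{eq:FIM} yields
$\lambda_{\min}(J(\alpha,Y))\geq
\delta^{-2}\min(1,\alpha_{\min}^2)\,c_{d,\tau}n^d$.
\end{proof}

For $d=1$, we have $j_{1/2,1}=\pi$ and $c_{1,\tau}=\tau(1+\tau)^{-3/2}$. The
known sharpness of the threshold $1$ can be seen by counting. For $m\geq2$
equispaced nodes and $n=m-1$, we have $n\cdot\sep Y=1-1/m$, while $V$ has $2m$
columns and only $2m-1$ rows.

\subsection{Window function}\label{sub:window}

\begin{lemma}[Window on a ball, cf.\,\cite{CohnElkies,HockmannKunis}]
\label{lem:window}
Let $B\subset\R^d$ be the closed ball of radius $r$ around the origin and
$\kappa=j_{d/2,1}/r$. There are a smooth radial function
$\varphi\colon B\to[0,\infty)$ with $\int_B\varphi\dx=1$ and a constant
$\gamma>0$ such that
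\begin{align*}
  \Delta\varphi+\kappa^2\varphi=\gamma\ \text{ in }B,\qquad
  \varphi=0\ \text{ and }\ \nabla\varphi=0\ \text{ on }\partial B.
\end{align*}
\end{lemma}

\begin{proof}
The function $h(z)=z^{1-d/2}J_{d/2-1}(z)$ is even and entire. Bessel's equation
and the standard recurrence, see \cite[\S\S\,3.1, 3.2]{Watson}, read
\begin{align*}
  h''(z)+\frac{d-1}{z}h'(z)+h(z)=0\qquad\text{and}\qquad
  h'(z)=-z^{1-d/2}J_{d/2}(z).
\end{align*}
By the second formula, $h$ decreases strictly on $[0,\kappa r]$ and
$h'(\kappa r)=0$. Hence,
\begin{align*}
  \varphi(x)=C\big(h(\kappa\|x\|_2)-h(\kappa r)\big)
\end{align*}
is smooth and nonnegative on $B$, meets both boundary conditions and has
integral one for a suitable $C>0$. By the first formula,
$\Delta\varphi+\kappa^2\varphi$ equals a constant $\gamma$. The divergence
theorem gives $\int_B\Delta\varphi\dx=0$, so $\gamma\vol B=\kappa^2>0$.
\end{proof}

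For $d=1$, this is the Hann window $\varphi(x)=(1+\cos(\pi x/r))/(2r)$.

\subsection{Proof of Proposition~\ref{prop:main}}\label{sub:proof}

\begin{proof}
Apply Lemma~\ref{lem:window} with $r=q/2$, so that
$4\pi^2n^2=(1+\tau)\kappa^2$, and extend $\varphi$ by zero outside $B$. We set
\begin{align*}
  g_t=a_t\varphi-b_t\cdot\nabla\varphi\qquad\text{and}\qquad
  f(x)=\sum_{t\in Y}\sum_{\ell\in\Z^d}g_t(x-t-\ell).
\end{align*}
Each $g_t$ is smooth on $B$ and vanishes on $\partial B$, so $f$ is a Lipschitz
function on $\T^d$. As $\varphi$ is even and has integral one, integration by
parts gives
\begin{align}\label{eq:moments}
  \int_B g_t\dx=a_t,\qquad \int_B x\,g_t\dx=b_t,\qquad
  \hat f(k)=\hat\varphi(k)\,(Vu)_k\quad\text{for }k\in\mathcal I.
\end{align}

Differentiating the equation for $\varphi$ shows that $\Delta+\kappa^2$
annihilates $b_t\cdot\nabla\varphi$ in $B$. Therefore,
$\Delta g_t+\kappa^2g_t=\gamma a_t$ in $B$, and Green's formula yields
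\begin{align*}
  \kappa^2\int_B|g_t|^2\dx-\int_B\|\nabla g_t\|_2^2\dx
  =\int_B\overline{g_t}\,\left(\Delta g_t+\kappa^2g_t\right)\dx
  =\gamma|a_t|^2\geq0.
\end{align*}
The balls $t+\ell+B$ have disjoint interiors because $2r\leq\sep Y$. Summing
over $t$ and using Parseval's identity for $\nabla f$, we obtain
\begin{align*}
  4\pi^2n^2\sum_{k\notin\mathcal I}|\hat f(k)|^2
  \leq\int_{\T^d}\|\nabla f\|_2^2\dx
  \leq\kappa^2\int_{\T^d}|f|^2\dx.
\end{align*}
Thus, the frequencies outside $\mathcal I$ carry at most the fraction
$1/(1+\tau)$ of $\int_{\T^d}|f|^2\dx$. Since $\varphi\geq0$ implies
$|\hat\varphi|\leq1$, it follows from \eqref{eq:moments} that
\begin{align}\label{eq:energy}
  \|Vu\|_2^2\geq\sum_{k\in\mathcal I}|\hat f(k)|^2
  \geq\frac{\tau}{1+\tau}\int_{\T^d}|f|^2\dx
  =\frac{\tau}{1+\tau}\sum_{t\in Y}\int_B|g_t|^2\dx.
\end{align}

Finally, the functions $1,x_1,\dots,x_d$ are orthogonal in $L^2(B)$ and
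$\int_Bx_s^2\dx=\frac{r^2}{d+2}\vol B$. By Bessel's inequality and
\eqref{eq:moments},
\begin{align*}
  \int_B|g_t|^2\dx\geq\frac{1}{\vol B}
  \left(|a_t|^2+\frac{d+2}{r^2}\|b_t\|_2^2\right).
\end{align*}
Inserting this into \eqref{eq:energy} gives \eqref{eq:main}.
\end{proof}

\end{document}
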